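# On minimax density estimation without compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density with respect to a known σ-finite measure is to be estimated from $N$ independent observations. It belongs to a class $\mathcal F$ that need not be smooth or totally bounded. For uniformly bounded classes and $1<p<\infty$, we bound the minimax $L_p$ risk, uniformly in the reference measure, by the shattering dimensions of $\mathcal F$ at different heights. Under the least favourable reference measure, with defective densities allowed, the bound is sharp up to logarithmic factors if $\mathcal F$ is convex or $p\ge2$. For every bounded class and $1<p<\infty$, this worst-case risk tends to zero if and only if the fat-shattering dimension is finite at all scales. For the $L_1$ and Hellinger losses the same role is played by the dimension of $\ln\mathcal F$. There the upper bound holds for all classes, and the lower bound for convex or log-convex ones. The tail-zone rate for Hölder densities on $\mathbb R$ follows as a special case, without a logarithm.

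*Keywords:* adaptive estimation; fat-shattering dimension; minimax density estimation; unbounded support

## 1. Introduction

Let $\mu$ be a known σ-finite measure on a standard Borel space $\mathcal X$. Let $\mathcal F$ be a class of at least two measurable functions $\mathcal X\to[0,\infty)$. We observe independent $X_1,\dots,X_N$, $N\ge2$, with $\mu$-density $f\in\mathcal F$.

Since $\mu$ will vary, we admit defective densities. We put $\mathcal F_\mu=\{f\in\mathcal F:\int f\,d\mu\le1\}$ and let the law $P_f$ give its missing mass to an extra point $\partial$. All upper bounds then apply to ordinary densities in particular. With norms taken in $L_p(\mu)$, set

$$R_N^{(p)}(\mathcal F,\mu)=\inf_{\hat f_N}\sup_{f\in\mathcal F_\mu}\big[\mathrm E_f\|\hat f_N-f\|_p^2\big]^{1/2},\qquad \bar R_N^{(p)}(\mathcal F)=\sup_\mu R_N^{(p)}(\mathcal F,\mu).$$

Juditsky and Lambert-Lacroix (2004) studied Lebesgue densities on $\mathbb R$ in a Hölder ball $\mathcal F(s,L)$. For $p\le2+1/s$, a range now called the tail zone, they found the rate $N^{-s(p-1)/(p(s+1))}$ up to logarithms. They also asked why a function on an infinite domain can be recovered from finitely many observations. Their informal answer was that the Hölder ball has been intersected with the set of densities.

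Metric entropy does not make this precise, because the intersection is invariant under translations and has no finite nets. We give an answer that applies to arbitrary classes and spaces.

A class $\Phi$ *shatters* $x_1,\dots,x_d$ at the real levels $t_1,\dots,t_d$ with margin $\varepsilon$ if, for each $\sigma\in\{-1,1\}^d$, some $\phi\in\Phi$ satisfies $\sigma_i(\phi(x_i)-t_i)\ge\varepsilon$ for all $i$. The supremum of such $d$ is the fat-shattering dimension $\mathrm{fat}_\varepsilon(\Phi)$ of Kearns and Schapire (1994). For $0<u,\gamma\le1$ we use two variants:

- $d(u,\gamma)$ is the supremum of the number of points that $\mathcal F$ shatters at levels in $[u,2u]$ with margin $\gamma u$.
- $D(\gamma)=\mathrm{fat}_\gamma\{\ln f:f\in\mathcal F\}$, where $\ln0=-\infty$.

Suppose first that $\mathcal F$ takes values in $[0,1]$ and $1<p<\infty$. Any other bound $B$ is handled by passing to $\mathcal F/B$ and $B\mu$. Put

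$$\varphi_p(N)=\sup_{0<u,\gamma\le1}u^{1-1/p}\,\gamma\,\min\Big\{1,\frac{d(u,\gamma)}{N\gamma^2}\Big\}^{1/p},\qquad \ell=\ln\frac{8N}{\varphi_p(N)}.$$

For a fixed class, $\ell=O(\ln N)$. We show that

$$c\,\ell^{-1}\varphi_p(N)\le\bar R_N^{(p)}(\mathcal F)\le C_p\,\ell^4\varphi_p(N).\tag{1}$$

The upper bound holds for every such class. The lower bound holds if $p\ge2$ or if $\mathcal F$ is convex, and in the convex case the factor $\ell^{-1}$ can be dropped. With neither restriction,

$$\bar R_N^{(p)}(\mathcal F)\to0\quad\Longleftrightarrow\quad \mathrm{fat}_\varepsilon(\mathcal F)<\infty\ \text{ for all }\varepsilon>0.\tag{2}$$

For $p=1$ no boundedness is needed. Put

$$\rho(N)=\sup_{0<\gamma\le1}\min\big\{\gamma,\sqrt{D(\gamma)/N}\big\},\qquad \delta=\max\{\rho(N),N^{-1/2}\}.$$

Then

$$c\,\rho(N)\le\bar R_N^{(1)}(\mathcal F)\le C\,\delta\ln(2/\delta).\tag{3}$$

The upper bound holds for every class. It also holds in Hellinger distance, as an oracle inequality. The lower bound holds if $\mathcal F$ is convex or *log-convex*, the latter meaning that its members are positive and their logarithms form a convex set. In (1) and (3), $c$ and $C$ are absolute constants, and $C_p$ depends only on $p$.

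***Remark 1.*** These bounds explain the Hölder case. The Hölder ball on $\mathbb R$ has infinite fat-shattering dimension at small scales, but its densities satisfy $d(u,\gamma)\le Cu^{-1}(u\gamma)^{-1/s}$. They can therefore shatter $N$ points with a fixed relative margin only at heights up to about $u_N=N^{-s/(s+1)}$. The tail-zone rate is $u_N^{1-1/p}$. On the other hand $D(\gamma)=\infty$, which agrees with the absence of a rate in $L_1$.

The tail zone was extended to Besov and anisotropic Nikol'skii classes by Reynaud-Bouret *et al.* (2011) and Goldenshluger and Lepski (2014), by means of wavelets and kernels. Corollary 1 below obtains such rates from the growth of $d(u,\gamma)$ alone.

***Remark 2.*** The general theory of Le Cam (1973), Birgé (1983) and Yang and Barron (1999) requires finite global or local entropy. So do the $L_2$ results of Birgé (2014) and Shrotriya and Neykov (2022).

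Compactness can be avoided under Vapnik–Chervonenkis conditions. See Devroye and Lugosi (2001) for $L_1$, and Baraud *et al.* (2017) and Compton and Li (2026) for the Hellinger distance. The closest result to (3) is the bound of Baraud *et al.* for VC-subgraph classes, for which $D$ is bounded.

If $D(\gamma)\le A\gamma^{-\alpha}$, then (3) gives the rate $N^{-1/(2+\alpha)}\ln N$ for every $\alpha>0$. This includes $\alpha>2$, where minimum contrast estimators can lose a power of $N$ even on compact classes (Birgé and Massart 1993).

***Remark 3.*** Statement (2) is the counterpart for densities of the distribution-free theorems of Bartlett *et al.* (1996) and Alon *et al.* (1997) for regression. Nets built on the sample were used by Buescher and Kumar (1996), Rakhlin *et al.* (2017) and Bilodeau *et al.* (2023).

In those problems the net is built on draws from the design law, which also weights the loss. Here the loss is integrated against a possibly infinite measure. A candidate that agrees with $f$ on the sample may be large in a region that the sample never visits. Our main device, Proposition 1, removes such excess by taking the minimum of two candidates.

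***Remark 4.*** The lower bounds in (1) and (3) concern the least favourable $\mu$, and a given measure may be easier. For Hölder densities and $p>2+1/s$, (1) gives $N^{-1/p}$ up to logarithms, whereas the Lebesgue rate is $N^{-s/(2s+1)}$.

We do not characterize estimability for each fixed $\mu$. Lechner and Ben-David (2024) prove limitations on characterizations of that kind in total variation. Theorem 2 adds that they cannot be based on testing within separated subfamilies.

Section 2 gives the lower bounds. Section 3 introduces the sample net and treats the Hellinger loss. Section 4 constructs an adaptive estimator for $p>1$ and gives examples. Section 5 contains the proofs.

## 2. Lower bounds

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold.*

(i) *If $\mathcal F$ is convex with values in $[0,1]$ and $1<p<\infty$, then $\bar R_N^{(p)}(\mathcal F)\ge c\,\varphi_p(N)$.*

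(ii) *If $\mathcal F$ is any class with values in $[0,1]$ and $2\le p<\infty$, then $\bar R_N^{(p)}(\mathcal F)\ge c\,\varphi_p(N)/\ell$.*

(iii) *If $\mathcal F$ has values in $[0,1]$ and $\mathrm{fat}_\varepsilon(\mathcal F)=\infty$, then $\bar R_N^{(p)}(\mathcal F)\ge c\,\varepsilon$ for all $N$ and $1\le p<\infty$.*

(iv) *If $\mathcal F$ is convex or log-convex, then $\bar R_N^{(1)}(\mathcal F)\ge c\,\rho(N)$.*

In (i) and (iv), defective densities are not needed when the shattered set used has at least three points.

Part (ii) fails for $p<2$. For the two constants $0$ and $1$ on a single point, the risk is of order $N^{-1/p}$ and $\varphi_p(N)$ is of order $N^{-1/2}$.

The next result shows what can happen for one fixed infinite measure.

**Theorem 2.** *There is a countable class $\mathcal G$ of $\{0,1\}$-valued Lebesgue densities on $\mathbb R$ with the following properties.*

(i) *Its minimax $L_p$ risk is at least $1/3$ for all $N$ and $1\le p<\infty$.*

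(ii) *On every subfamily that is $\varepsilon$-separated in $L_1$, maximum likelihood identifies the true density with error probability at most $C(\varepsilon)e^{-N\varepsilon/8}$.*

## 3. Estimation in Hellinger distance

### 3.1. A net built from the sample

A $\gamma$-*net* of $\Phi$ on a finite set of points is a subset of $\Phi$ that approximates each member within $\gamma$ at all of those points.

We use the following consequence of Theorem 4.4 of Rudelson and Vershynin (2006). There are absolute constants $c_0\in(0,1)$ and $C_0\ge1$ with this property. If $\Phi$ has values in $[0,1]$, $0<\gamma\le1/4$, $1\le v\le n$ and $\mathrm{fat}_{c_0\gamma}(\Phi)\le v$, then on any $2n$ points $\Phi$ has a $\gamma$-net of cardinality at most $e^H$, where

$$H=H(v,\gamma)=C_0\,v\ln^2\frac{8n}{v\gamma}.\tag{4}$$

**Proposition 1.** *Let $\mathcal G\subset\mathcal F_\mu$ be countable. Let $(\phi_g)_{g\in\mathcal G}$ be measurable real functions on $\mathcal X\cup\{\partial\}$ that have a $\gamma$-net of cardinality at most $e^H$, $H\ge1$, on any $2n$ points.*

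*From $n$ independent observations with an arbitrary unknown law $P$, one can construct a set $\mathcal P\subset\mathcal G^2$ of at most $e^{2H}$ pairs with the following property. There is a random variable $\Delta\ge0$ with $\mathrm Ee^{n\Delta/2}\le e^{3H}$ such that, for every $\bar f\in\mathcal G$, some $(g,g')\in\mathcal P$ satisfies*

$$P(B\cup B')\le2\Delta,\qquad P_g(B')\le6H/n,\tag{5}$$

*where $B=\{|\phi_g-\phi_{\bar f}|>5\gamma\}$ and $B'=\{|\phi_{g'}-\phi_{\bar f}|>5\gamma\}$.*

Both members of the pair are accurate where the observations fall. The second is also accurate where the first puts its mass. Their minimum therefore carries little spurious mass.

### 3.2. Estimation algorithm

In this subsection each $g\in\mathcal F_\mu$ is extended to a probability density on $\mathcal X\cup\{\partial\}$, with $\partial$ given reference mass one. We write $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

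We need the Le Cam–Birgé selection rule (see Birgé 2006). Given $M$ probability densities $q_j$ and $n$ observations with any density $f$, it selects $\hat q$ with

$$\mathrm Eh^2(f,\hat q)\le C\big[\min_jh^2(f,q_j)+n^{-1}\ln(2M)\big].\tag{6}$$

***Algorithm 1.*** Let $\mathcal G$ be a countable $L_1$-dense subset of $\mathcal F_\mu$. If $\delta>c_0/20$, return any member of $\mathcal G$. Otherwise form three subsamples of size $n=\lfloor N/3\rfloor$, and set

$$\gamma=2\delta/c_0,\qquad K=\delta^{-2},\qquad T=\ln K+3.$$

1. Let $P_n$ be the empirical law of the first subsample. Choose $\hat g\in\mathcal G$ minimizing
$$S(g)=\sup_{g'\in\mathcal G}P_n(g'>Kg).$$
2. Let $\tilde g$ be $g$ clipped pointwise to $[e^{-T}\hat g,e^T\hat g]$. Put $\phi_g=\ln(\tilde g/\hat g)$ where $\hat g>0$, and $\phi_g=0$ elsewhere. Apply Proposition 1 to the second subsample.
3. Normalize the functions $\min(\tilde g,\tilde g')$, $(g,g')\in\mathcal P$, replacing a null function by $\hat g$. Select $\hat f_N$ among them by (6), using the third subsample.

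**Theorem 3.** *There is an absolute constant $C$ such that, for every $\mathcal F$ and $\mu$ with $\mathcal F_\mu\neq\emptyset$ and every probability density $f$ on $\mathcal X\cup\{\partial\}$,*

$$\mathrm E_fh^2(f,\hat f_N)\le C\Big[\inf_{g\in\mathcal F_\mu}h^2(f,g)+\delta^2\ln^2\frac2\delta\Big].$$

Since $\|f-g\|_1\le2h(f,g)$, this result and Theorem 1(iv) prove (3).

## 4. Adaptive estimation in $L_p$

Let $\mathcal F_1,\mathcal F_2,\dots$ be finitely or countably many classes with values in $[0,1]$ and dimensions $d_m(u,\gamma)$. Choose integers $w_m\ge0$ with $\sum_me^{-w_m}\le1$. For a single class take $w_1=0$.

Write $\mathbb D=\{2^{-j}:j\ge1\}$. Any $g$ with values in $[0,1]$ is the sum of its horizontal slices:

$$g=\sum_{u\in\mathbb D}u\,\phi_{g,u},\qquad \phi_{g,u}=\min\{1,(g/u-1)_+\}.$$

We put $\phi_{g,u}(\partial)=0$. The slices of $\mathcal F_m$ at height $u$ have $\mathrm{fat}_\gamma$ at most $d_m(u,\gamma)$.

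***Algorithm 2.*** Form two subsamples of size $n=\lfloor N/2\rfloor$. Let $\mathcal G_m$ be a countable $L_1$-dense subset of $(\mathcal F_m)_\mu$. Perform steps 1–3 for all $u,\varepsilon\in\mathbb D$, with $\tau=\varepsilon/5$ and $\gamma=\varepsilon/25$.

1. Put $v_m=\max\{1,d_m(u,c_0\gamma)+w_m\}$. For each $m$ with $v_m\le n$, apply Proposition 1 to $(\phi_{g,u})_{g\in\mathcal G_m}$ and the first subsample, with $H_m=H(v_m,\gamma)$. Each resulting pair gives a candidate and a penalty,
$$\psi=\min(\phi_{g,u},\phi_{g',u}),\qquad \mathrm{pen}(\psi)=\frac{72H_m}{n\tau^2}.$$
2. Hold a contest for each ordered pair of candidates $(\psi,\psi')$. Put
$$A=\{\psi-\psi'>4\tau\},\qquad W=u\mu(A),\qquad M=u\int_A\Big(1+\frac{\psi+\psi'}2\Big)d\mu.$$
If the fraction of the second subsample in $A$ is at most $M$, then $\psi$ loses. Otherwise $\psi'$ loses.
3. Let $\hat\psi_{u,\varepsilon}$ minimize
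$$\mathrm{crit}(\psi)=\mathrm{pen}(\psi)+\sup\,[W-\mathrm{pen}(\text{opponent})]_+.$$
The supremum is over the contests lost by $\psi$, and is zero if there are none. If there are no candidates, put $\hat\psi_{u,\varepsilon}=0$.
4. Put $\psi_u^{(0)}=0$. For $k\ge1$, let $\psi_u^{(k)}(x)$ be the projection of $\hat\psi_{u,2^{-k}}(x)$ onto the interval with centre $\psi_u^{(k-1)}(x)$ and radius $2^{-(k-1)}$. Return
$$\hat f_N=\sum_{u\in\mathbb D}u\lim_{k\to\infty}\psi_u^{(k)}.$$

Only finitely many candidates have a penalty below a given number, so the minimum in step 3 exists. The estimator does not depend on $p$. Neither algorithm is claimed to be computationally efficient.

Define

$$\Lambda(v,\varepsilon)=\min\Big\{1,\frac v{N\varepsilon^2}\ln^2\Big(8+\frac N{v\varepsilon}\Big)\Big\},$$

with $\Lambda(0,\varepsilon)=0$ and $\Lambda(\infty,\varepsilon)=1$. This function is non-decreasing in $v$.

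**Theorem 4.** *There is an absolute constant $C$ such that, for every $\mu$, every $m$, every $f\in(\mathcal F_m)_\mu$ and every $1<p<\infty$,*

$$\big[\mathrm E_f\|\hat f_N-f\|_p^2\big]^{1/2}\le C\sum_{u,\varepsilon\in\mathbb D}u^{1-1/p}\,\varepsilon\,\Lambda\big(d_m(u,c_0\varepsilon/25)+w_m,\ \varepsilon\big)^{1/p}.\tag{7}$$

*For a single class the right-hand side is at most $C_p\ell^4\varphi_p(N)$.*

Since $d(u,\gamma)\le\mathrm{fat}_{\gamma u}(\mathcal F)$, dominated convergence in (7) gives the sufficiency in (2). Theorem 1 gives the necessity, and also the lower bound in (1).

**Corollary 1.** *Suppose that $d_m(u,\gamma)\le Au^{-\alpha}\gamma^{-\beta}$ for all $0<u,\gamma\le1$, where $\alpha>0$ and $\beta\ge0$. For $1<p<\infty$ put*

$$\nu=\min\Big\{\frac{1-1/p}{\alpha},\ \frac1{2+\beta},\ \frac1p\Big\}.$$

*Then the risk in (7) is at most $CN^{-\nu}\ln^4N$. If the first entry is strictly smaller than the other two, it is at most $CN^{-\nu}$. Here $C$ depends only on $A,\alpha,\beta,p$ and $w_m$.*

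For instance, $\mathrm{fat}_\varepsilon(\mathcal F)\le A\varepsilon^{-\alpha}$ allows $\beta=\alpha$. The three entries then have the form of the tail, dense and sparse exponents of Goldenshluger and Lepski (2014) on the critical line for embedding in $L_\infty$.

**Proposition 2.** (i) *The Lebesgue densities in $\mathcal F(s,L)$ satisfy*
$$d(u,\gamma)\le C_sL^{1/s}u^{-1-1/s}\gamma^{-1/s}.$$

(ii) *The class of all mixtures of normal densities on $\mathbb R^k$, with arbitrary means and with covariances subject only to $\det(2\pi\Sigma)\ge1$, satisfies*
$$d(u,\gamma)\le C_k\,u^{-1}\gamma^{-2}\ln^2\frac2{u\gamma}.$$

***Remark 5.*** In case (i) the three entries of $\nu$ meet at $p=2+1/s$. For $1<p<2+1/s$, Corollary 1 matches the Lebesgue lower bound of Juditsky and Lambert-Lacroix (2004) up to a constant.

In case (ii) with $k\ge2$, the components may be arbitrarily thin, each in its own direction. The class is therefore not equicontinuous in $L_p$. Nevertheless, (1) bounds its risk by $N^{-\min\{1-1/p,\,1/4,\,1/p\}}$ times a power of $\ln N$.

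For $1<p\le4/3$ this exponent is optimal under Lebesgue measure. Indeed, mixtures of $2N$ widely separated components contain the problem of estimating a probability vector of length $2N$ in $\ell_p$, whose risk is of order $N^{-(1-1/p)}$.

## 5. Proofs

Constants $c$ and $C$ may change from line to line. Choices from countable sets follow a fixed enumeration, so all estimators are measurable.

We use Chernoff's bound in the following form. Let $\bar Y$ be the mean of $n$ independent copies of a $[0,1]$-valued variable with expectation $q$, and let $M\ge0$ and $x>0$. Then $P(\bar Y\le M)$ when $q\ge M+x$, and $P(\bar Y\ge M)$ when $q\le M-x$, are at most

$$\exp\Big(-\frac{nx^2}{2(M+x)}\Big).\tag{8}$$

### 5.1. Proof of Theorem 1

We start with a version of Assouad's lemma.

**Lemma 1.** *Let $x_1,\dots,x_r$ be distinct, $0\le a_i<b_i$, $g_i=b_i-a_i$ and $0\le\eta\le\min_ig_i/(100N)$. Suppose that each vertex of $\prod_i[a_i,b_i]$ is within $\eta$, in the maximum norm, of $(f(x_i))_i$ for some $f\in\mathcal F$. Then, for $1\le p<\infty$,*

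$$\bar R_N^{(p)}(\mathcal F)\ge\frac1{256}\Big(\sum_{i=1}^r\min\Big\{\frac{g_i^p}{rb_i},\frac{g_i^{p-2}b_i}N\Big\}\Big)^{1/p}.$$

**Proof.** Let $\mu$ put the mass $\mu_i=\frac1{16}\min\{1/(rb_i),\,b_i/(Ng_i^2)\}$ at $x_i$. Then $\sum_i\mu_ib_i\le1/16$, so the functions $f_\sigma$ that approximate the vertices belong to $\mathcal F_\mu$.

The laws of two exact vertices that differ only at $x_i$ have squared Hellinger distance at most
$$\mu_ig_i^2/b_i+(\mu_ig_i)^2\le1/(8N),$$
where the second term comes from $\partial$. Their $N$-fold products are thus within $8^{-1/2}$ in total variation. Replacing a vertex by $f_\sigma$ moves its product law by at most $N\eta\sum_i\mu_i\le1/1600$.

Neighbouring product laws are therefore within $1/2$. Under the uniform prior, any estimator of $\sigma_i$ errs with probability at least $1/4$.

Let $\hat\sigma_i$ indicate the endpoint nearer to $\hat f_N(x_i)$, and put $V=\sum_i\mu_ig_i^p$. Then
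$$\|\hat f_N-f_\sigma\|_p^p\ge4^{-p}V\xi,\qquad \xi=V^{-1}\sum_i\mu_ig_i^p\,1\{\hat\sigma_i\ne\sigma_i\}\in[0,1].$$
Since $\mathrm E\xi^{1/p}\ge\mathrm E\xi\ge1/4$, the lemma follows. □

The next lemma adapts the counting argument of Alon *et al.* (1997).

**Lemma 2.** *Let $V$ consist of $2^d$ vectors in $\mathbb R^d$ whose entries lie in a set of $Q$ numbers. Suppose that the vectors $y-t$, $y\in V$, realize all strict sign patterns. Put $\lambda=\log_2(4dQ^2)$. Then there are a set $I$ with $|I|\ge d/\lambda^2$ and numbers $a_i<t_i<b_i$ such that every element of $\prod_{i\in I}\{a_i,b_i\}$ is the restriction of a vector in $V$.*

**Proof.** For non-empty $U\subset V$, let $\mathrm{bx}(U)$ count the configurations $(I,(a_i,b_i)_{i\in I})$ with $a_i<t_i<b_i$ all of whose vertices are restrictions of vectors in $U$. The case $I=\emptyset$ is included. We show by induction that $\mathrm{bx}(U)\ge|U|^{1/\lambda}$, which is clear for $|U|=1$.

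Let $m=|U|\ge2$. Every pair in $U$ lies on opposite sides of $t_i$ in some coordinate $i$. Hence there are $i$ and $a<t_i<b$ for which $U_a=\{y\in U:y_i=a\}$ and $U_b=\{y\in U:y_i=b\}$ satisfy
$$|U_a||U_b|\ge\binom m2\Big/(dQ^2).$$
Each of these sets has at least $m2^{-\lambda}$ elements.

No configuration of $U_a$ or $U_b$ involves $i$. A configuration common to both extends by $(i,a,b)$ to a further configuration of $U$. Thus
$$\mathrm{bx}(U)\ge\mathrm{bx}(U_a)+\mathrm{bx}(U_b)\ge m^{1/\lambda}.$$

If $r$ is the largest $|I|$ that occurs for $V$, then $2^{d/\lambda}\le(1+dQ^2)^r\le2^{\lambda r}$. □

*Part (i).* A convex set that contains, for each $\sigma$, a point $y^\sigma$ with $y_i^\sigma\ge b_i$ when $\sigma_i=1$ and $y_i^\sigma\le a_i$ otherwise, contains $\prod_i[a_i,b_i]$. If not, there would be $z$ in the box and a vector $w$ with $\langle w,y^\sigma-z\rangle<0$ for all $\sigma$. This fails for $\sigma=\operatorname{sign}w$.

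Fix $u,\gamma$ and put $d=\min\{d(u,\gamma),N\}$. This truncation does not change the corresponding term of $\varphi_p(N)$. Lemma 1 applies with $\eta=0$, $g_i=2\gamma u$ and $u\le b_i\le3u$, and gives a constant times that term.

*Part (ii).* Choose $u,\gamma$ whose term is at least $\varphi_p(N)/2$, and take $d$ as above. Then $\gamma\ge\varphi_p(N)/2$ and $u\ge\varphi_p(N)^2/4$.

Round the values of the $2^d$ shattering functions down to multiples of $\eta=\gamma u/(100N)$. Lemma 2 applies with $\lambda\le C\ell$ and gives $r\ge d/\lambda^2$ points at which
$$g_i\ge\gamma u,\qquad u\le b_i\le2u+g_i\le3g_i/\gamma.$$
Since $p\ge2$, the sum in Lemma 1 is at least $\frac13u^{p-1}\gamma^p\min\{1,r/(N\gamma^2)\}$. The loss relative to $\varphi_p(N)$ is a factor of at most $C\lambda^{2/p}\le C\ell$.

*Part (iii).* Round to multiples of $\varepsilon/(100N)$, and take $d$ so large that Lemma 2 gives $r\ge N$. Then $\varepsilon\le g_i\le b_i\le1$, and the sum in Lemma 1 is at least $\varepsilon^p$.

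*Part (iv).* Fix $\gamma'\in(0,1]$ with $D(\gamma')\ge1$. Put $d=\min\{D(\gamma'),N\}$ and $\gamma=\min\{\gamma',\sqrt{d/N}\}$. Apply the argument of part (i) to $\mathcal F$ or to its logarithms. It gives a box with $a_i=e^{-\gamma}t_i$ and $b_i=e^\gamma t_i$ for some $t_i>0$. As $\gamma/2\le g_i/b_i\le2\gamma$, Lemma 1 yields
$$\bar R_N^{(1)}(\mathcal F)\ge c\min\{\gamma,d/(N\gamma)\}=c\gamma.$$
Take the supremum over $\gamma'$. □

To use probability densities in (i) and (iv) when $d\ge3$, note that both boxes contain $\prod_i[t_i(1-\gamma/2),t_i(1+\gamma/2)]$. Put $r=\lfloor(d-1)/2\rfloor$ and $\omega=\frac1{16}\min\{1/r,1/(N\gamma^2)\}$.

Give each of the first $2r$ points the mass $\omega/t_i$. Group them in pairs, with values $t_i(1\pm\gamma/2)$ of opposite signs within each pair. Give $x_d$ the value $t_d$ and the mass $(1-2r\omega)/t_d$. These functions integrate to one, and the testing argument of Lemma 1 applies to the pairs.

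### 5.2. Proof of Theorem 2

Choose primes $q_1=2$ and $q_j\ge2q_1\cdots q_{j-1}$. Choose injections $a_j:\prod_{i<j}\mathbb F_{q_i}\to\mathbb F_{q_j}$, with $a_1=0$.

For each $J\ge2$ and each *level* $j\le J$, take $q_j^2$ intervals of length $1/(Jq_j)$, labelled by $\mathbb F_{q_j}^2$. All these intervals, over all $J$ and $j$, are to be disjoint.

For $\theta\in\prod_{j\le J}\mathbb F_{q_j}$, let $S_\theta$ consist, at each level $j$, of the intervals labelled by the line
$$\{(x,\ a_j(\theta_1,\dots,\theta_{j-1})x+\theta_j):x\in\mathbb F_{q_j}\}.$$
Each $S_\theta$ has measure one. Let $\mathcal G$ be the class of their indicators.

If $\theta$ and $\theta'$ first differ at level $k$, their sets agree below $k$, are disjoint at $k$, and share one interval at each higher level.

(i) Draw $\theta$ uniformly for a given $J$. The levels of the observations are uniform and independent of $\theta$. With probability at least $1-N^2/J$, none is at level 1 and no two are at the same level.

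On this event the sample is independent of $\theta_1$. Indeed, given $\theta_1,\dots,\theta_{j-1}$ and the observations at lower levels, $\theta_j$ is uniform. So an observation at level $j$ is uniform on that whole level.

Members with different $\theta_1$ are at $L_p$ distance at least 1. Hence
$$P(\|\hat f_N-f\|_p\ge1/2)\ge\tfrac12(1-N^2/J).$$
Letting $J\to\infty$ gives a risk of at least $8^{-1/2}>1/3$.

(ii) One observation reveals $J$. Suppose first that $J\ge4/\varepsilon$. Two members of the subfamily first differ at a level $k\le J+1-\varepsilon J/2$, and at least $\varepsilon J/4$ levels $j$ exceed this bound.

At each such level the members have distinct prefixes. Thus there are at most $q_j/2$ of them, and their lines have distinct slopes. At least half of each member's intervals at that level therefore belong to no other member.

Each member consequently has a private set of measure at least $\varepsilon/8$, and one observation in that set identifies it.

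For $J<4/\varepsilon$ the number of members is bounded in terms of $\varepsilon$. Each wrong member has positive likelihood with probability at most $(1-\varepsilon/2)^N$. □

### 5.3. Proof of Proposition 1

The following lemma is a form of the double-sample argument of Vapnik and Chervonenkis.

**Lemma 3.** *Let $\Psi$ be a countable class of measurable real functions. Suppose that on any $2n$ points its members can be approximated within $\theta$ by at most $e^H$ vectors. Let $P_n$ be the empirical law of an $n$-sample from $P$, and put*

$$\Delta_1=\sup_\psi\,[P(\psi>\theta)-3P_n(\psi>-\theta)]_+,\qquad \Delta_2=\sup_\psi\,[P_n(\psi>\theta)-3P(\psi>-\theta)]_+.$$

*Then $\mathrm Ee^{n\Delta_i/2}\le1+e^H$ for $i=1,2$.*

**Proof.** Let $P_n'$ come from an independent sample. By Jensen's inequality, both expectations are at most
$$\mathrm E\exp\Big(\frac n2\sup_\psi\,[P_n'(\psi>\theta)-3P_n(\psi>-\theta)]_+\Big).$$

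Fix the $2n$ points and exchange the members of each pair independently with probability $1/2$. This preserves the joint law. If $y$ approximates $\psi$, then on these points
$$\{\psi>\theta\}\subset\{y>0\}\subset\{\psi>-\theta\}.$$
The exponential is thus at most $1+\sum_y\prod_i\exp((I_i'-3I_i)/2)$, where $I_i$ and $I_i'$ indicate $y>0$ at the two points of pair $i$.

Under the exchanges, each factor has expectation $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$. All three numbers are at most 1. □

For a law $P$ and an $n$-tuple $z$, define
$$\Delta(P,z)=\sup\big\{P(|\phi_g-\phi_{g'}|>5\gamma):\ |\phi_g-\phi_{g'}|\le\gamma\text{ on }z\big\}.$$
Apply Lemma 3 to the functions $|\phi_g-\phi_{g'}|-3\gamma$, with $\theta=2\gamma$ and $e^{2H}$ approximating vectors. For an $n$-sample $X$ from $P$ it gives
$$\mathrm Ee^{n\Delta(P,X)/2}\le1+e^{2H}\le e^{3H}.$$
In particular, for each $g\in\mathcal G$ we can fix in advance an $n$-tuple $z^g$ with $\Delta(P_g,z^g)\le6H/n$.

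Let $g$ run through a $\gamma$-net on $X$. For each such $g$, let $g'$ run through a $\gamma$-net on the $2n$ points $(X,z^g)$. Take each net of cardinality at most $e^H$, and let $\mathcal P$ be the set of these pairs.

Given $\bar f$, choose $g$ and then $g'$ to approximate $\phi_{\bar f}$. Then (5) holds with $\Delta=\Delta(P,X)$. □

### 5.4. Proof of Theorem 3

Since $h^2\le2$, we may assume $\delta\le c_0/20$. Then $\gamma\le1/10$ and $N\ge400$.

The definition of $\rho(N)$ gives $D(2\delta)\le N\delta^2$. Adding the point $\partial$ increases the dimension by at most one. So the extended class has dimension at most $v=2N\delta^2\le n$ at the scale $c_0\gamma=2\delta$.

For a fixed density $q$, consider the functions $\ln(g/q)$, $g\in\mathcal G$, clipped to $[-T,T]$, with $\ln(0/0)=0$. They also have dimension at most $v$ at this scale. At a shattered point with $q>0$, this is seen by shifting the level. At one with $q=0$, the two signs correspond to $g>0$ and $g=0$, and a sufficiently low level separates the finitely many shattering functions.

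After rescaling, (4) shows that these functions have $\gamma$-nets of cardinality at most $e^H$ on any $2n$ points, where
$$H=H\big(v,\gamma/(2T)\big),\qquad \delta^2\le H/n\le C\delta^2\ln^2(2/\delta).$$
The same holds for the functions $\phi_g$ of step 2.

Fix $\bar f\in\mathcal G$ and write $P=P_f$, $\bar P=P_{\bar f}$ and $\eta=h^2(f,\bar f)$. The triangle inequality in $L_2$ gives, for every set $A$,
$$P(A)\le2\bar P(A)+2\eta,\qquad \bar P(A)\le2P(A)+2\eta.\tag{9}$$

*Step 1.* Let $\chi_g$ be the clipped version of $\ln(g/\bar f)$. Lemma 3, applied with $\theta=1$ to $\chi_g-\ln K+1$, gives
$$S(\bar f)\le3\sup_gP(g>e^{-2}K\bar f)+\Delta_2\le6e^2/K+6\eta+\Delta_2.$$
Here we used (9) and $\bar P(g>e^{-2}K\bar f)\le e^2/K$.

Applied to $-\chi_g-\ln K-1$, the lemma gives
$$P(\bar f>e^T\hat g)\le3P_n(\bar f>K\hat g)+\Delta_1\le3S(\hat g)+\Delta_1\le3S(\bar f)+\Delta_1.$$

Let $\tilde f$ be $\bar f$ clipped as in step 2 of the algorithm. Then
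$$h^2(\bar f,\tilde f)\le\|\bar f-\tilde f\|_1\le\bar P(\bar f>e^T\hat g)+e^{-T}.$$
With (9), this yields
$$\mathrm Eh^2(\bar f,\tilde f)\le C(\eta+H/n).\tag{10}$$

*Step 2.* Condition on $\hat g$. Let $(g,g')$ be the pair that Proposition 1 provides for $\bar f$, and put $q=\min(\tilde g,\tilde g')$.

Outside $B\cup B'$ we have $e^{-5\gamma}\tilde f\le q\le e^{5\gamma}\tilde f$, so $(\sqrt q-\sqrt{\tilde f})^2\le25\gamma^2\tilde f$.

On $B\cup B'$ we bound this square by $q+\tilde f$. We use $q\le\tilde g$ on $B'$, and $q\le\tilde g'\le2\tilde f$ off $B'$.

Clipping adds at most $e^{-T}\hat g$ to a density. Hence, by (5) and (9),
$$h^2(\tilde f,q)\le50\gamma^2+3\bar P(B\cup B')+P_g(B')+4e^{-T}\le C(\Delta+\eta+H/n).$$
Together with (10), this gives $\mathrm Eh^2(f,q)\le C(\eta+H/n)$.

*Step 3.* Normalizing $q$ at most doubles $h(f,q)$. There are at most $e^{2H}$ candidates, so (6) gives $\mathrm Eh^2(f,\hat f_N)\le C(\eta+H/n)$. Finally take the infimum over $\bar f\in\mathcal G$, which is dense in $\mathcal F_\mu$ for $h$. □

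### 5.5. Proof of Theorem 4

It suffices to treat $f\in\mathcal G_m$. Any other $f\in(\mathcal F_m)_\mu$ is a limit of such functions in $L_1$, in $L_p$ and almost everywhere, and Fatou's lemma extends the bound.

Define
$$B_{u,\varepsilon}=\{|\hat\psi_{u,\varepsilon}-\phi_{f,u}|>\varepsilon\},\qquad Z_{u,\varepsilon}=u\mu(B_{u,\varepsilon}).$$

**Lemma 4.** $[\mathrm EZ_{u,\varepsilon}^2]^{1/2}\le C\Lambda(v,\varepsilon)$, *where* $v=d_m(u,c_0\varepsilon/25)+w_m$.

**Proof.** We drop the index $u$. Each candidate, like $\phi_f$, vanishes outside a set $\{g>u\}$ of measure at most $1/u$. Thus $Z\le2$, which settles the case $v>n$.

If $v=0$, there is only one class, and its slices are pointwise within $2c_0\gamma$ of each other. Then $Z=0$. We may therefore assume $1\le v\le n$.

*A good candidate.* Let $(g,g')$ be the pair that Proposition 1 provides for $f$. Put
$$\psi^*=\min(\phi_g,\phi_{g'}),\qquad E=\{|\psi^*-\phi_f|>\tau\},\qquad \zeta=2\Delta+6H_m/n.$$
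Then $E\subset B\cup B'$. On $E\cap\{f>u\}$, the measure $u\mu$ is dominated by $P_f$.

On $E\cap\{f\le u\}$ we have $\phi_f=0$ and $\psi^*>\tau$. This set is therefore contained in $B'\cap\{g>u\}$, where $u\mu$ is dominated by $P_g$. By (5),
$$P_f(E)\le\zeta,\qquad u\mu(E)\le\zeta.\tag{11}$$

*Its contests.* Condition on the first subsample. Consider a contest involving $\psi^*$, and let $\bar\psi$ be the average of the two contestants.

If $\psi^*$ comes first, then $\phi_f>\bar\psi+\tau$ on $A\setminus E$. There $f\ge u(1+\bar\psi+\tau)$, so (11) gives
$$P_f(A)\ge M+\tau W-3\zeta.$$
If $\psi^*$ comes second, then $\phi_f<\bar\psi-\tau<1$ on $A\setminus E$. There $f\le u(1+\bar\psi-\tau)$, so
$$P_f(A)\le M-\tau W+\zeta.$$

Suppose that $W\ge6\zeta/\tau$. Since $M\le2W$, inequality (8) with $x=\tau W/2$ shows that $\psi^*$ loses with probability at most $\exp(-n\tau^2W/24)$.

Class $j$ supplies at most $e^{2H_j}$ opponents, with two contests each, and $H_j\ge w_j$. For $t>0$, a union bound gives
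$$P\Big(\mathrm{crit}(\psi^*)>\mathrm{pen}(\psi^*)+\frac{6\zeta}\tau+\frac{24t}{n\tau^2}\Big)\le2e^{-t}\sum_je^{-H_j}\le2e^{-t}.\tag{12}$$

*The selected candidate.* Consider either contest between $\hat\psi$ and $\psi^*$. Its weight $W$ is at most the criterion of the loser plus the penalty of the winner. Since $\mathrm{pen}\le\mathrm{crit}$ and $\mathrm{crit}(\hat\psi)\le\mathrm{crit}(\psi^*)$, we get $W\le2\,\mathrm{crit}(\psi^*)$.

As $\varepsilon=5\tau$, it follows that $Z\le4\,\mathrm{crit}(\psi^*)+\zeta$. By (12) and the exponential moment of $\Delta$,
$$[\mathrm EZ^2]^{1/2}\le\frac{CH_m}{n\varepsilon^2}\le\frac{Cv}{N\varepsilon^2}\ln^2\Big(8+\frac N{v\varepsilon}\Big).$$
Together with $Z\le2$, this proves the lemma. □

Now fix $u$ and $x$. If $x$ lies in none of $B_{u,2^{-1}},\dots,B_{u,2^{-k}}$, then by induction
$$|\psi_u^{(k)}(x)-\phi_{f,u}(x)|\le2^{-k}.$$
Indeed, each projection is onto an interval that contains the true value. The later steps move the estimate by at most $2\cdot2^{-k}$ in total. Considering the first bad scale, if there is one, we obtain
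$$\big|\lim_k\psi_u^{(k)}-\phi_{f,u}\big|\le6\sum_{\varepsilon\in\mathbb D}\varepsilon\,1_{B_{u,\varepsilon}}.$$
Hence
$$\|\hat f_N-f\|_p\le6\sum_{u,\varepsilon\in\mathbb D}u^{1-1/p}\,\varepsilon\,Z_{u,\varepsilon}^{1/p}.$$
Minkowski's and Jensen's inequalities and Lemma 4 give (7).

For a single class, write $\varphi=\varphi_p(N)$. The terms of (7) with $u^{1-1/p}<\varphi$ or $\varepsilon<\varphi$ sum to at most $C_p\varphi$. There are at most $C_p\ell^2$ other terms. Each of them is at most $C\varphi\ln^2(8+N/\varepsilon)\le C\varphi\ell^2$. □

### 5.6. Proof of Corollary 1

By monotonicity we may replace the first argument of $\Lambda$ by $A'u^{-\alpha}\varepsilon^{-\beta}$, where $A'$ depends on $A$, $\beta$ and $w_m$. With $z=A'u^{-\alpha}\varepsilon^{-\beta-2}/N$,
$$\Lambda\le\min\{1,\ z\ln^2(8+z^{-1}\varepsilon^{-3})\}.$$

Since $\min(1,z)\le z^{p\nu}$, each term of (7) is at most $CN^{-\nu}\ln^2(8+N/\varepsilon)$. The count at the end of Section 5.5, with $N^{-\nu}$ in place of $\varphi$, gives the first claim.

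For the second claim, choose $\kappa$ and $\theta>0$ with
$$\frac{p-1}\alpha<\kappa<1,\qquad \kappa(\beta+2)+\theta<p.$$
Then $\Lambda\le C\min\{1,z^\kappa\varepsilon^{-\theta}\}$. The sum over $\varepsilon$ is thus at most
$$Cu^{1-1/p}\min\{1,(Nu^\alpha)^{-\kappa/p}\}.$$
These numbers decrease geometrically on both sides of $u=N^{-1/\alpha}$, so their sum is at most $CN^{-\nu}$. □

### 5.7. Proof of Proposition 2

(i) Let $k$ be the largest integer less than $s$. Choose $c_k\in(0,1]$ such that $\int_J|\pi|\ge c_k|J|\sup_J|\pi|$ for every interval $J$ and every polynomial $\pi$ of degree at most $k$.

Partition $\mathbb R$ into intervals of length $b$, where $Lb^s=c_k\gamma u/4$. On each of them, every $f$ in the class is within $c_k\gamma u/4$ of such a polynomial. These polynomials form a space of dimension $k+1$, so an interval contains at most $k+1$ points of a shattered set.

The density that realizes the pattern $(1,\dots,1)$ is at least $u$ at every shattered point. By the choice of $b$, it has mass at least $c_kbu/2$ in each interval that contains such a point. Therefore $d(u,\gamma)\le2(k+1)/(c_kbu)$.

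(ii) We use Maurey's sampling argument. Suppose that $d$ points are shattered at levels in $[u,2u]$ with margin $\varepsilon=\gamma u$. All components take values in $[0,1]$.

By (8), each shattering mixture can be replaced by an average of
$$m=\big\lceil24\ln(2d)/(u\gamma^2)\big\rceil$$
components that realizes the same pattern with margin $\varepsilon/2$. Rounding the values of the components down to multiples of $\varepsilon/4$ preserves the pattern.

The logarithms of normal densities lie in a linear space of dimension $V=(k+1)(k+2)/2$. The rounded vector of one component is determined by at most $4d/\varepsilon$ affine inequalities on this space. By Sauer's lemma it takes at most $(1+4d/\varepsilon)^V$ values.

Hence $2^d\le(1+4d/\varepsilon)^{Vm}$, and so $d\le C_ku^{-1}\gamma^{-2}\ln^2(5d/\varepsilon)$. Solving for $d$ gives the claim. □
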